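# RECURSIVE RADIAL BASIS FUNCTION NETWORKS WITH PRESCRIBED CENTERS FIT SMOOTH CLASS BOUNDARIES WITH THE OPTIMAL EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian recursive radial basis function (RRBF) nets with thresholded output are studied for two classes separated by a $C^\beta$ surface in $[0,1]^d$, where $\beta,d\ge2$. The $n$ centers are prescribed, subject only to a coarse spreading condition, and the output weights are class labels. We show that choosing the receptive field matrices alone gives error $O(n^{-\beta/(d-1)})$. Training all parameters improves the worst-case error by at most a logarithmic factor. Diagonal matrices suffice at an arbitrarily small loss in the exponent, and so does one scalar width per node if the centers are sampled at random. For input densities bounded above and below and label noise bounded away from $1/2$, full-matrix nets with clustered or sampled centers, learned by minimizing the empirical $L_1$ error, attain the minimax rate up to a logarithmic factor.

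## 1. INTRODUCTION

A radial basis function (RBF) net is specified by its centers, receptive fields and output weights. Since Moody and Darken [15] it has been customary to fix the centers first, by clustering or sampling the inputs, and to train only what remains. Xu, Krzyżak and Yuille [18] analyzed nets with sampled centers through kernel regression, and Krzyżak, Linder and Lugosi [10] proved consistency of fully trained nets. Related rules with clustered or sampled prototypes were studied by Lugosi and Nobel [11], Györfi and Weiss [6], and Kerem and Weiss [8]. The fast rates known for functions with singularities come from moving the nodes to the singular set. This is so for the Gaussian schemes of Hangelbroek and Ron [7] and of Erb, Hangelbroek and Ron [4], the latter reaching the curvelet rate for planar $C^2$ edges. For $C^\beta$ boundaries in $R^d$, Petersen and Voigtlaender [16] obtained the $L_1$ exponent $\beta/(d-1)$ with deep ReLU nets whose parameters are all free.

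Mazurek, Krzyżak and Cichocki [14] introduced recursive RBF (RRBF) nets, in which each node has its own receptive field. They listed three learning strategies: full training, clustered centers and sampled centers. They obtained rates for the third, with receptive fields fixed in advance, and left the analysis of clustered centers open. We treat that question for classification with smooth boundaries. We find that *once the receptive fields are trained, the three strategies have the same worst-case exponent*, for all $d\ge2$ and $\beta\ge2$. Although the centers fill a $d$-dimensional volume, the net performs as if they had all been placed on the boundary. Individual receptive fields are essential here: on grid centers, a common diagonal matrix cannot give an exponent above $\beta/d$, whatever the weights.

## 2. RBF AND RRBF NETS

Let $Q=[0,1]^d$, $d\ge2$. We write $I_A$ for the indicator of $A$, $S_{x,r}$ for the ball with center $x$ and radius $r$, and $\|\cdot\|_1$ for the norm of $L_1(Q)$. The Gaussian RRBF net and its decision rule are

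$$f_n(x)=\frac{\sum_{i=1}^n w_ie^{-q_i(x)}}{\sum_{i=1}^n e^{-q_i(x)}},\qquad q_i(x)=(x-c_i)^T\Sigma_i^{-1}(x-c_i),\qquad g_n=I_{\{f_n>1/2\}}.\tag{1}$$

The positive definite matrices $\Sigma_i$ may be *full*, *diagonal* as in [14], or *scalar* multiples of the identity. The ordinary normalized RBF net has one common matrix.

Fix $\beta\ge2$ and a sufficiently large constant $L\ge L_0(d,\beta)$. Let $\mathcal G$ consist of the nonempty compact sets $\Omega\subset[1/L,1-1/L]^d$ whose boundary $\Gamma$ has the following property. Each $z\in\Gamma$ is the origin of orthonormal coordinates $(t,v)\in R^{d-1}\times R$ in which

$$\Omega\cap S_{z,1/L}=\{v\le\psi(t)\}\cap S_{z,1/L},\qquad \psi(0)=0,\quad\nabla\psi(0)=0,\quad\|\psi\|_{C^\beta}\le L.\tag{2}$$

Let $\mathcal P$ consist of the laws of $(X,Y)\in Q\times\{0,1\}$ such that $X$ has a density between $1/L$ and $L$, and $P\{Y=I_\Omega(X)\mid X\}\ge1/2+1/L$ for some $\Omega\in\mathcal G$. Then $I_\Omega$ is both the Bayes rule and the conditional median of $Y$.

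Given an i.i.d. sample $\mathcal D_N=\{X_j,Y_j\}_1^N$, the empirical $L_1$ error is

$$\frac1N\sum_{j=1}^N|Y_j-g_n(X_j)|.\tag{3}$$

We consider these versions of the strategies in [14].

1. Minimize (3) over all parameters.

2. Take centers in $Q$ from any clustering procedure such that, for a constant $\Lambda$,
$$\frac1N\sum_{j=1}^N\min_i|X_j-c_i|^2\le\Lambda n^{-2/d}.\tag{4}$$
Minimize (3) over the matrices and over $w_i\in\{0,1\}$. Comparison with a grid shows that every constant-factor approximation to $k$-means satisfies (4).

3. Put $c_i=X_i$ and $w_i=Y_i$ for $i\le n$. Minimize (3) over the matrices only.

A learned rule $\hat g$ is judged by its mean integrated absolute error

$$E|\hat g(X)-I_\Omega(X)|,\tag{5}$$

with $X$ independent of $\mathcal D_N$. On $\mathcal P$ this is within constant factors of the excess probability of misclassification.

## 3. RATES OF RRBF NETS

Call a node *correct* if $w_i=I_\Omega(c_i)$. Call $n$ nodes with $c_i\in Q$ and $w_i\in\{0,1\}$ *$(r,\gamma)$-spread* if every ball of radius $r$ inside $Q$ contains the centers of at least $\gamma n$ correct nodes. Positive constants $C,c$ may depend on $d,\beta,L$, and on $\gamma,\epsilon,\Lambda$ where these occur.

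**Theorem 1 (prescribed centers)** *There is $r=r(d,\beta,L)>0$ such that the following holds for all $\gamma,\epsilon>0$, all $\Omega\in\mathcal G$ and all $(r,\gamma)$-spread nodes.*

*(a) There are full matrices with $\|g_n-I_\Omega\|_1\le Cn^{-\beta/(d-1)}$. If $\beta\le3$, this also holds with $f_n$ in place of $g_n$.*

*(b) There are diagonal matrices with $\|g_n-I_\Omega\|_1\le Cn^{-\beta/(d-1)+\epsilon}$.*

The radius $r$ does not shrink with $n$. Thus centers may coincide, and they may all stay a fixed distance from $\Gamma$.

**Theorem 2 (sampled centers)** *Let $(c_i,w_i)$, $i\le n$, be an i.i.d. sample from a law in $\mathcal P$, and let $\epsilon>0$. With probability at least $1-C\exp(-n^c)$ there are scalar matrices with*
$$\|g_n-I_\Omega\|_1\le Cn^{-\beta/(d-1)+\epsilon}.$$

This rule has one bandwidth per observation, like the variable kernel estimate of Breiman, Meisel and Purcell [2].

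**Theorem 3 (lower bounds)**

*(a) For each $n\ge2$ there is $\Omega\in\mathcal G$ such that $\|g_n-I_\Omega\|_1\ge c(n\log n)^{-\beta/(d-1)}$ for all centers, all real weights and all full matrices.*

*(b) Let the centers form a product grid with $n^{1/d}$ points per axis. There is $\Omega\in\mathcal G$ such that $\|g_n-I_\Omega\|_1\ge cn^{-\beta/d}$ for all real weights and every common diagonal matrix.*

*(c) For every rule learned from $\mathcal D_N$, the supremum of (5) over $\mathcal P$ is at least $cN^{-\beta/(\beta+d-1)}$.*

Part (a) shows that strategy 1 cannot improve the exponent of Theorem 1. Part (c) is classical, see Korostelev and Tsybakov [9]. With $N=n$, it shows that sampled nodes with receptive fields fixed in advance cannot give an exponent above $\beta/(\beta+d-1)$.

For learning we use finite precision. Put $\Delta=N^{-3\beta-7}$. The coordinates of the centers are rounded down to multiples of $\Delta$, and the entries of $\Sigma_i^{-1}$ range over the multiples of $\Delta$ in $[-1/\Delta,1/\Delta]$.

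**Theorem 4 (RRBF convergence rate)** *Let $n=\lceil(N/\log N)^{(d-1)/(\beta+d-1)}\rceil$, and let $\hat g$ be learned by strategy 2 or 3 with full matrices at this precision. Uniformly over $\mathcal P$,*
$$E|\hat g(X)-I_\Omega(X)|\le C\left(\frac{\log N}{N}\right)^{\beta/(\beta+d-1)}.$$
*For $\beta\le3$ the same holds if $f_n$ replaces $g_n$ in training and prediction. For thresholded nets, the bound holds with an extra factor $N^\epsilon$, for any $\epsilon>0$, with diagonal matrices in either strategy and with scalar matrices in strategy 3.*

## 4. PROOFS

Normalization makes the far tail of a Gaussian as useful as its peak. We aim the tails of distant nodes at chosen points of $\Gamma$, and balance the votes of the two classes there to high order.

We assume $n$ and $N$ large in the upper bounds, since small values are covered by enlarging $C$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\Omega$ and in the nodes.

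### 4.1. Attaching a node to the boundary

Give sign $+1$ to points of $\Omega\setminus\Gamma$ and nodes of weight 1. Give sign $-1$ to points outside $\Omega$ and nodes of weight 0.

Fix $z\in\Gamma$, with outward normal $\nu(z)$ and coordinates (2). Let $P$ be the Taylor polynomial of $\psi$ of degree $\lfloor\beta\rfloor$, and $P_2$ its quadratic part. Then $|\psi(t)-P(t)|\le C|t|^\beta$. There is $\kappa=\kappa(d,L)\ge d$ such that $|P_2(t)|\le\kappa|t|^2$ and, for $s=\pm1$,

$$sv\ge-\kappa|x-z|^2\quad\text{whenever $x=(t,v)$ does not have sign $s$.}\tag{6}$$

Inside $S_{z,1/L}$ this follows from (2). Outside it, $|v|\le L|x-z|^2$.

Put $h(x)=1+x_1+\dots+x_d$ in the diagonal case, and $h\equiv1$ in the other two cases. We write every exponent as $q_i=\lambda(h+U_i)$ with a common large $\lambda$. The factor $e^{-\lambda h}$ cancels in (1). A node of sign $s$ *attached at $z$* will have

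$$U(x)=p+\pi\cdot t+sav+(x-z)^TM(x-z),\tag{7}$$

with offset $p$, tilt $\pi\in R^{d-1}$ and slope $a$. Its *tangential form* is
$$H(t)=saP_2(t)+(t,0)^TM(t,0).$$
Let $G=\nabla h+(\pi,sa)$. Comparing values and gradients at $z$, we see that $h+U=(x-A)^TM(x-A)$ if and only if

$$G\cdot(z-A)=2(h(z)+p),\qquad 2M(z-A)=G.\tag{8}$$

The node then has center $A=(t_A,v_A)$ and $\Sigma^{-1}=\lambda M$.

We first find a reference solution. For a large constant $a_0$, choose $a_*\in\{a_0,4a_0,\dots,4^da_0\}$ such that $a_*|\nu_j(z)|\notin(1/2,3/2)$ for $j=1,\dots,d$. This is possible because each $j$ excludes at most one value. Put

$$\mu=\frac{a_*^2}{4h(z)},\qquad G_*=\nabla h+sa_*\nu(z),\qquad\mu_*=\frac{|G_*|^2}{4h(z)},\qquad A_*=z-\frac{G_*}{2\mu_*}.$$

Note that $a_*$ and $\mu$ do not depend on $s$, and that $|\mu_*-\mu|\le\kappa a_*$. Take $a_0=a_0(d,L)$ so large that $\mu\ge12\kappa a_*+2$ and $|A_*-z|\le1/(2L)$.

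The values $A=A_*$, $p=0$, $\pi=0$, $a=a_*$, $M=\mu_*I$ solve (8). By (6), $\mu_*|x-A_*|^2\ge h(x)\ge1$ for every $x\in Q$ not of sign $s$. Hence, for small $r$, the ball $S_{A_*,r}$ lies in $Q$ and consists of points of sign $s$.

Now let $A\in S_{A_*,r}$ and $|p|+|\pi|\le r$. For small $r$, the coordinate $v_A$ is bounded away from zero, so the first equation in (8) determines $a$. We solve the second as follows.

- *Full case.* Prescribe the $t$-block of $M$ by $H(t)=\mu|t|^2$. Since $v_A\ne0$, the equation determines the last row and column of the symmetric matrix $M$.
- *Diagonal case.* In the original coordinates put $M_{jj}=G_j/(2(z-A)_j)$. The denominators are bounded away from zero, because every component of $G_*$ has modulus at least $1/2$. This is the purpose of the nonconstant $h$.
- *Scalar case.* Here $\pi$ is not free. Put $M=\mu'I$ with $\mu'=(1+p)/|z-A|^2$. Then (8) holds with $\pi=-2\mu't_A$ and $a=2\mu'|v_A|$.

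In each case $(a,M)$ is a uniformly Lipschitz function of the free variables. At the reference point $a=a_*$ and $\|M-\mu I\|\le\kappa a_*$. So for small $r$,

$$|a-a_*|\le1,\qquad\|M-\mu I\|\le2\kappa a_*.\tag{9}$$

In particular $M\succeq I$.

### 4.2. From local balance to correct classification

Fix $0<\eta\le1/10$. Let $1/n\le\ell\le n^{-c}$ and $\ell^{-2-\eta}\le\lambda\le\ell^{-4}$. Let $Z$ be a maximal $\ell$-separated subset of $\Gamma$. By (2), a ball of radius $\rho\ge\ell$ contains at most $C(\rho/\ell)^{d-1}$ points of $Z$.

Fix a bounded number of balls of radius $r$ in $Q$ such that each point of $Q$ is within $dr$ of one of their centers. Reserve one correct node in each ball.

**Lemma 1** *Attach to every $z\in Z$ a group of unreserved nodes of each sign, all groups being disjoint. Suppose that these nodes satisfy (7)–(9), $|\pi|\le1$, and*

$$p+\pi\cdot t\ge-\ell^2-\ell|t|-8\kappa a_*|t|^2\quad\text{for all }t.\tag{10}$$

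*Let $F_z^\pm=\sum e^{-\lambda U}$ be the sums over the two groups at $z$. Suppose that for every fixed $K$, on $\Gamma\cap S_{z,K\ell}$,*

$$\log F_z^\pm=O(\lambda\ell^2),\qquad\log(F_z^+/F_z^-)=O(\lambda\ell^\beta).\tag{11}$$

*Then the remaining nodes can be given scalar matrices so that, for $x\in Q$ outside a set of volume $C\ell^\beta$,*

$$\sum_{i:\,w_i\ne I_\Omega(x)}e^{-q_i(x)}\le e^{-\lambda\ell^\beta}\sum_{i:\,w_i=I_\Omega(x)}e^{-q_i(x)}.\tag{12}$$

*In particular $\|g_n-I_\Omega\|_1\le C\ell^\beta$. The eigenvalues of all $\Sigma_i^{-1}$ lie in $[1,Cn^{2\beta+6}]$.*

*Proof.* By (6), (9), (10) and the choice of $a_0$, a node of sign $s$ attached at $z$ satisfies

$$U(x)\ge|x-z|^2-2\ell^2\quad\text{if $x$ does not have sign $s$.}\tag{13}$$

Also $s\nabla U(z)\cdot\nu(z)=a\ge2$, the matrix $M$ is bounded, and $\nu$ is Lipschitz. So there is a constant $r_1\in(0,1/(2L))$, independent of $r$, such that $s\nabla U(x)\cdot\nu(y)\ge1$ whenever $y\in\Gamma$, $|y-z|\le2r_1$ and $|x-y|\le r_1$.

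Give each reserved node whose center $A$ is at distance at least $r_1/2$ from $\Gamma$ the form $h+U=4(d+2)|x-A|^2/r_1^2$. Then $U\ge1$ at all points of $Q$ of the opposite sign. If $r/r_1$ is small enough, every $x\in Q$ at distance at least $r_1$ from $\Gamma$ has such a node of its own sign with $U(x)\le-1/2$.

Switch off all other unattached nodes by putting $h+U=(d+2)n^2\ell^{-2\beta}|x-c_i|^2$. They have $U\ge1$ outside balls of radius $\ell^\beta/n$. We discard these balls, whose total volume is at most $C\ell^\beta$. The eigenvalue bounds are now immediate.

Let $x$ have sign $s$ and distance $\tau$ from $\Gamma$. If $\tau\ge r_1$, the ratio of the two sums in (12) is at most $n\exp(2\lambda\ell^2-\lambda/2)$, and (12) follows.

If $\tau<r_1$, write $x=y-s\tau\nu(y)$ with $y\in\Gamma$. Let $F^\pm$ be the sum of $F_z^\pm$ over $|z-y|\le2r_1$. Some $z\in Z$ is within $\ell$ of $y$, so (11) gives $F^\pm(y)\ge e^{-C\lambda\ell^2}$. By (13), for a large constant $K$, the groups with $|z-y|>K\ell$ contribute at most a fraction $ne^{-\lambda\ell^2}$ of $F^\pm(y)$. This fraction is smaller than any power of $\ell$. Applying (11) to the other groups gives
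$$|\log(F^+(y)/F^-(y))|\le C\lambda\ell^\beta.$$

On moving from $y$ to $x$, each $U$ in $F^s$ decreases by at least $\tau$, and each $U$ in $F^{-s}$ increases by at least $\tau$. Every other node of sign $-s$ has $U(x)\ge r_1^2/2$. So the ratio in (12) is at most
$$e^{C\lambda\ell^\beta-2\lambda\tau}+e^{-c\lambda}.$$
For $\tau\ge C'\ell^\beta$ this is at most $e^{-2\lambda\ell^\beta}+e^{-c\lambda}\le e^{-\lambda\ell^\beta}$, where we used $e^{-u}-e^{-2u}\ge ue^{-2u}$. The points with $\tau<C'\ell^\beta$ have volume $O(\ell^\beta)$. ∎

### 4.3. A correction lemma

The next lemma lets a few perturbed nodes imitate ideal ones. Replacing ideal basis functions by combinations of available ones is an idea of scattered-center approximation, see Dyn and Ron [3]. Here the coefficients must be positive, and they also enter the exponents.

Let $\mathcal K=\{0,\dots,m\}^{d-1}$ and $T(\zeta)=\sum_{k\in\mathcal K}e^{-k\cdot\zeta}$. Let $\mathbb D$ be the closed unit polydisc in $\mathbb C^{d-1}$.

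**Lemma 2** *There is $\epsilon_0=\epsilon_0(m,d)>0$ with the following property. Let $E_k(\zeta,\theta)$, $k\in\mathcal K$, be continuous on $\mathbb D\times[-1,1]$, holomorphic in $\zeta$, real for real $\zeta$, and bounded by $\epsilon_0$. Then there are $\theta_k\in[-1,1]$ such that, for real $\zeta\in\mathbb D$,*
$$\sum_{k\in\mathcal K}e^{-\theta_k-k\cdot\zeta-E_k(\zeta,\theta_k)}=T(\zeta)\left(1+O(|\zeta|^{m+1})\right),$$
*with an implied constant depending only on $m$ and $d$.*

*Proof.* Write $e^{-\theta_k}=1+\alpha_k$ with $|\alpha_k|\le1/2$. The left side minus $T$ equals
$$\Phi=\sum_k\alpha_ke^{-k\cdot\zeta}+\sum_k(1+\alpha_k)e^{-k\cdot\zeta}(e^{-E_k}-1).$$
The vector $(\partial^j\Phi(0))_{j\in\mathcal K}$ has the form $V\alpha+\rho(\alpha)$. Here $V=((-k)^j)$ is a Kronecker power of a Vandermonde matrix, so it is invertible. By Cauchy's formula, $\rho$ is continuous and $O(\epsilon_0)$.

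For small $\epsilon_0$, Brouwer's theorem gives a fixed point of $\alpha\mapsto-V^{-1}\rho(\alpha)$ in $[-1/2,1/2]^{\mathcal K}$. For this $\alpha$, the bounded holomorphic function $\Phi$ vanishes to order $m+1$ at the origin, so $\Phi=O(|\zeta|^{m+1})$. Finally, $T\ge1$ for real $\zeta$. ∎

### 4.4. Proof of Theorem 1(a)

Put
$$m=\lceil\beta/\eta\rceil,\qquad\lambda=\ell^{-2-\eta},\qquad\ell_1=\ell^{1-\eta},\qquad D=\lambda\ell_1^2=\ell^{-3\eta},\qquad\zeta=t/\ell_1.$$
On the graph $v=P(t)$, formula (7) becomes

$$\lambda U=\lambda p+\lambda\ell_1\pi\cdot\zeta+DH(\zeta)+E(\zeta),\tag{14}$$

where $E$ is a polynomial of bounded degree with coefficients $O(\lambda\ell_1^3)=O(\ell^{1-4\eta})=o(1)$.

Take $\eta=1/10$ and $\ell=C_0n^{-1/(d-1)}$. For every $z\in Z$ and each sign, select $|\mathcal K|$ unused correct nodes with centers in $S_{A_*,r}$. For large $C_0$ fewer than $\gamma n/2$ nodes are needed in all, so the selection is possible.

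Give node $k$ the parameters $p=\theta_k/\lambda$ and $\pi=k/(\lambda\ell_1)$. Then $|p|\le\ell^2$ and $|\pi|\le\ell$, so (10) holds. Since $H=\mu|t|^2$, Lemma 2 and (14) provide values $\theta_k$ for which, on the graph of $P$,

$$F_z^s=e^{-\lambda\bar\mu|t|^2}\,T(\zeta)\left(1+O(|\zeta|^{m+1})\right),\qquad|\zeta|\le1,\tag{15}$$

with $\bar\mu=\mu$. The main term does not depend on $s$.

For $|t|\le K\ell$ we have $|\zeta|^{m+1}=O(\ell^\beta)$, and passing from the graph of $P$ to $\Gamma$ changes each $\lambda U$ by $O(\lambda\ell^\beta)$. Thus (15) implies (11), and Lemma 1 gives the bound for $g_n$.

If $\beta\le3$, take instead $\lambda=\ell^{-4}$ and one node per group, with $p=0$ and $\pi=0$. Both nodes at $z$ have $U=\mu|t|^2+O(|t|^\beta)$ on $\Gamma$ near $z$, so (11) holds. By (12), $|f_n-I_\Omega|\le e^{-1/\ell}$ outside a set of volume $C\ell^\beta$. ∎

### 4.5. Proofs of Theorems 1(b) and 2

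We can no longer prescribe $H$, so we remove the difference between the two sides by averaging over tilts. Keep the definitions of $m,\lambda,\ell_1,D,\zeta$ from the start of Section 4.4. Define $\ell$ by
$$n=\ell^{-(d-1)-22\eta d},$$
with $\eta$ so small that $\ell^\beta\le n^{-\beta/(d-1)+\epsilon}$.

Fix $z$ and $s$. Let $H^0$ be the tangential form of a solution of (8) and (9), to be specified below, and put $\bar\mu=\mu-4\kappa a_*$. By (9), the form $B(t)=H^0(t)-\bar\mu|t|^2$ lies between $0$ and $8\kappa a_*|t|^2$. Write $B(t)=\sum_{j=1}^{d-1}(e_j\cdot t)^2$ for suitable vectors $e_j$.

Let $J=\lceil D^3\rceil$, and let $R_1,\dots,R_{d-1}$ be independent sums of $J$ independent symmetric signs. The random vector $\Xi=\sqrt{2D/J}\sum_jR_je_j$ takes $O(D^{3(d-1)})$ values $\xi$. These satisfy $|\xi|=O(D^2)$ and $b_\xi:=-\log P\{\Xi=\xi\}=O(D^3)$. Moreover,

$$\sum_\xi e^{-b_\xi-\xi\cdot\zeta}=\prod_j\cosh^J\left(\sqrt{2D/J}\,e_j\cdot\zeta\right)=e^{DB(\zeta)+E_*(\zeta)}\quad\text{on }\mathbb D,\tag{16}$$

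where $E_*$ is holomorphic, real for real $\zeta$, and $O(D^2/J)=o(1)$. Since $\cosh u\le e^{u^2/2}$, we also have $b_\xi+\xi\cdot\zeta\ge-DB(\zeta)=-\lambda B(t)$ for all real $\zeta$.

Suppose that each pair $(\xi,k)$, $k\in\mathcal K$, has its own node, whose parameters depend continuously on $\theta\in[-1,1]$, satisfy (8) and (9), and obey

$$\lambda p=b_\xi+\theta,\qquad\lambda\ell_1\pi=\xi+k+o(1),\qquad D(H-H^0)=o(1).\tag{17}$$

Then $p=O(\ell^{2-8\eta})=O(D^{-3})$ and $\pi=O(\ell^{1-4\eta})$. The inequality after (16) gives (10).

For each $\xi$, apply Lemma 2 with $E_k$ equal to the errors in (14) and (17) minus $E_*$. On the graph of $P$, the nodes belonging to $\xi$ then sum to
$$e^{-b_\xi-\xi\cdot\zeta-DH^0(\zeta)-E_*(\zeta)}\,T(\zeta)\left(1+O(|\zeta|^{m+1})\right).$$
The main terms are positive. Summing over $\xi$ and using (16), we obtain (15), hence (11), and Lemma 1 applies. It remains to find the nodes.

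*Diagonal matrices.* The total demand is $O(\ell^{1-d}D^{3(d-1)})=o(n)$. So at every stage $S_{A_*,r}$ contains at least $\gamma n/2$ unused correct nodes. At least $cnD^{-3d}$ of them lie in one cube of side $D^{-3}$, which is more than one group needs.

Take the group from these nodes, and let $H^0$ correspond to one of their centers with $p=0$ and $\pi=0$. Set $p$ and $\pi$ by (17), without the error term. By Lipschitz dependence,
$$D(H-H^0)=O(D^{-2}+\ell^{1-7\eta})=o(1).$$
This proves Theorem 1(b).

*Scalar matrices.* Let $H^0$ correspond to the reference solution. For the pair $(\xi,k)$ we take a correct node with center in the cylinder
$$\left|t_A+\frac{\xi+k}{2\mu\lambda\ell_1}\right|\le\ell D^{-3},\qquad|v_A-v_{A_*}|\le D^{-3}.$$
There $t_A=O(\ell^{1-4\eta})$ and $\mu'=\mu(1+O(D^{-3}))$. Hence $\lambda\ell_1\pi=\xi+k+O(D^{-1})$ and $H-H^0=O(D^{-3})$, which is (17).

To choose distinct nodes we bound the overlaps. Suppose that cylinders belonging to $z$ and $z'$ share a point $A$. By (6) and $|v_A|\le3/a_0\le1/(4\kappa)$,
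$$|z'-A|^2-|z-A|^2\ge\tfrac12|z-z'|^2-C\ell^{1-4\eta}|z-z'|.$$
Adding the inequality with $z$ and $z'$ exchanged gives $|z-z'|\le C\ell^{1-4\eta}$. So each cylinder meets $O(\ell^{-13\eta(d-1)})$ others.

Each cylinder has volume $c\ell^{d-1}D^{-3d}$, so its expected number of correct nodes is at least $c\ell^{-13\eta d}$. By Chernoff's bound, with probability at least $1-C\exp(-n^c)$ every cylinder contains at least half its expected number, and the reserved nodes exist. Greedy selection then succeeds. This proves Theorem 2. ∎

### 4.6. Proof of Theorem 3

Take a fixed smooth body whose top contains a flat horizontal cube. Divide that cube into $R=k^{d-1}$ cells of side $\ell\asymp1/k$, indexed by $j\in\{0,\dots,k-1\}^{d-1}$. For $\omega\in\{0,1\}^R$, raise a rescaled smooth bump of height $c\ell^\beta$, with a flat top, over each cell with $\omega_j=1$.

The resulting sets $\Omega_\omega$ belong to $\mathcal G$ if $L_0$ is large. There is a box $W$ with $R\operatorname{vol}(W)\ge c\ell^\beta$ whose translates $W+(\ell j,0)$ are disjoint and on which $I_{\Omega_\omega}=\omega_j$.

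(a) We count sign patterns on a lattice, as in Bartlett and Williamson [1] and Maiorov [12]. Suppose that $\|g_n-I_{\Omega_\omega}\|_1\le R\operatorname{vol}(W)/8$. Then for some $x\in W$, the vector $(g_n(x+(\ell j,0)))_j$ differs from $\omega$ in at most $R/8$ places.

Each $q_i(x+(\ell j,0))$ is quadratic in $j$. After exponentiating its coefficients, $(w_i-\frac12)e^{-q_i}$ becomes a monomial of degree $O(k^2)$ in a bounded number of variables that do not depend on $j$.

By Warren's theorem [17], in the form given in [5], $R$ real polynomials of degree at most $\delta$ in $u\le R$ variables have at most $(8e\delta R/u)^u$ sign patterns. So at most $R^{Cn}$ vectors occur. Each is within Hamming distance $R/8$ of at most $2^{0.6R}$ vectors $\omega$. If $R$ is a large constant multiple of $n\log n$, some $\omega$ is missed, which proves (a).

(b) On a line parallel to the first axis, $\sum_i(w_i-\frac12)e^{-q_i}$ is a positive function times a real exponential sum with $n^{1/d}$ terms. It therefore vanishes identically or has fewer than $n^{1/d}$ zeros. So $g_n$ changes value at most $2n^{1/d}$ times along the line.

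Take $k=6n^{1/d}$ and let $\omega_j$ alternate with $j_1$. For every $x\in W$, the rule errs at no fewer than $(k-1-2n^{1/d})/2\ge k/4$ points of each row. Integration over $W$ gives (b).

(c) Let $X$ and $\omega$ be uniform and $Y=I_{\Omega_\omega}(X)$. Take $\ell\asymp N^{-1/(\beta+d-1)}$ so that each bump has volume at most $1/(2N)$. With probability at least $1/2$ no input falls in the region of bump $j$, and on that event $\omega_j$ is independent of the data. So the average error is at least $R\operatorname{vol}(W)/4$. ∎

### 4.7. Proof of Theorem 4

*The nodes are spread.* In strategy 3, apply Chernoff's bound to a fixed partition of $Q$ into cubes so small that every ball of radius $r$ in $Q$ contains one. The nodes are $(r,\gamma)$-spread for a constant $\gamma>0$, except with probability $Ce^{-cn}$.

In strategy 2 the correct weights are among the candidates, so only the centers matter. Partition $Q$ into cubes of side $b\in[Kn^{-1/d},2Kn^{-1/d}]$, where $K$ is a large constant. Except with probability $Cne^{-cN/n}$, each cube contains at least $Nb^d/(2L)$ inputs.

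A ball of radius $r$ in $Q$ contains the threefold enlargements of at least $c(r/b)^d$ cubes, and each center lies in at most $4^d$ enlargements. If the ball held fewer than $c'(r/b)^d$ centers, half of these enlargements would contain none. The left side of (4) would then be at least $c''r^db^2$, with $c''$ independent of $K$. This contradicts (4) for large $K$. So the nodes are again spread.

*Rounding.* Apply Theorem 1 or 2 to the unrounded centers. By the eigenvalue bounds in Lemma 1, rounding the centers and matrices preserves positive definiteness. It also changes each $q_i$ on $Q$ by at most
$$Cn^{2\beta+6}\Delta\le CN^{-\beta-1}\le\lambda\ell^\beta/4.$$
Thus (12) survives with $\lambda\ell^\beta/2$ in the exponent. Except with probability $C/N$, the candidates therefore include a rule $\phi^*$ satisfying the error bound of the theorem applied.

*Estimation.* We use the usual variance argument for bounded noise, see Massart and Nédélec [13]. Let $\mathcal F$ consist of all rules $g_n$ and all nets $f_n$ with binary weights, rounded centers in $Q$, and matrices of the stated precision. This class does not depend on the data, and $\log|\mathcal F|\le Cn\log N$.

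For $\phi\in\mathcal F$ put $Z_\phi=|Y-\phi(X)|-|Y-I_\Omega(X)|$. Then $Z_\phi=\pm|\phi(X)-I_\Omega(X)|$, with the plus sign when $Y=I_\Omega(X)$. Hence
$$EZ_\phi^2\le E|Z_\phi|\le(L/2)EZ_\phi.$$
By Bernstein's inequality and a union bound, with probability at least $1-1/N$ the sample means satisfy
$$|\bar Z_\phi-EZ_\phi|\le\tfrac12EZ_\phi+\frac{Cn\log N}{N}\quad\text{for all }\phi\in\mathcal F.$$
The learned rule $\hat\phi$ has $\bar Z_{\hat\phi}\le\bar Z_{\phi^*}$. Therefore, except with probability $C/N$,
$$E\{|\hat\phi(X)-I_\Omega(X)|\mid\mathcal D_N\}\le C\|\phi^*-I_\Omega\|_1+\frac{Cn\log N}{N}.$$
Taking expectations and inserting the value of $n$ proves every assertion. ∎

## 5. CONCLUSIONS

For smooth class boundaries, the receptive fields of a Gaussian RRBF net can do the work usually assigned to its centers and weights. Clustered and sampled centers give the same worst-case exponent as fully trained ones. Under the stated density and noise conditions they also give nearly minimax learning rates. The results concern global minimizers of the empirical error and do not provide a fast algorithm for finding them. It remains open whether the loss $n^\epsilon$ for diagonal and scalar matrices can be removed, and whether scalar widths suffice for clustered centers.
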